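\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsthm}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\Uad}{U_{\textup{ad}}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\ran}{ran}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\title{A short proof of the inactivity of pointwise constraints in
Tikhonov regularization under a source condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study Tikhonov regularization of linear least squares problems
  with pointwise control and state constraints. Suppose that a solution
  keeps a positive distance from all bounds and lies in the range of
  the adjoint operator. Lorenz and R\"osch showed, under $L^\infty$
  mapping properties of the operator and its adjoint, that the
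  constraints are then inactive for small regularization parameters.
  We give a short proof, in which one algebraic identity shows that the
  unconstrained regularized solution is admissible. The proof needs no
  error estimate for the constrained problem, no projection formula and
  no compactness. The assumption of dense range is dropped, and the
  adjoint need only be bounded into $L^\infty$ instead of completely
  continuous.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $D'\subset D\subset\RR^N$ be bounded domains and let $S$ be a
bounded linear operator from $U=L^2(D)$ into a real Hilbert space $Y$,
whose elements can be restricted to measurable functions on $D'$.
Given $y_d\in Y$, $b\in L^\infty(D)$ and $\psi\in L^\infty(D')$, we are
concerned with the problem
\begin{equation}
  \label{eq:P}\tag{$P$}
  \min\norm{Su-y_d}^2\quad\text{s.t.}\quad
  0\le u\le b\ \text{ a.e. on }D,\quad Su\le\psi\ \text{ a.e. on }D'.
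\end{equation}
It is a control problem if $S$ solves a differential equation, and a
typical inverse problem if $S$ is an integral operator. With a Tikhonov
parameter $\alpha>0$ and a Lavrentiev parameter $\lambda$
(see~\cite{MRT,CR}), its regularization reads
\begin{equation}
  \label{eq:Pal}\tag{$P_\alpha^\lambda$}
  \min\norm{Su-y_d}^2+\alpha\norm{u}^2\quad\text{s.t.}\quad
  0\le u\le b\ \text{ on }D,\quad \lambda u+Su\le\psi\ \text{ on }D'.
\end{equation}
We write $\bar u$ for a solution of~\eqref{eq:P} and
$u_\alpha^\lambda$ for the solution of~\eqref{eq:Pal}.

Our subject is the main result of Lorenz and
R\"osch~\cite[Theorem~4.1]{LR}. They take $S$ compact with dense range
and assume
\begin{align}
  \label{eq:H1}
  u_n\to u\text{ in }U&\implies Su_n\to Su\text{ in }L^\infty(D'),\\
  \label{eq:H2}
  y_n\rightharpoonup y\text{ in }Y&\implies
  S^*y_n\to S^*y\text{ in }L^\infty(D).
\end{align}
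Their theorem says that if $\bar u=S^*w$ for some $w\in Y$, and if for
some $\tau>0$ the inequalities
\begin{equation}
  \label{eq:strict}
  \tau<u<b-\tau\ \text{ on }D,\qquad Su<\psi-\tau\ \text{ on }D'
\end{equation}
hold for $u=\bar u$, then they hold for $u=u_\alpha^0$ whenever
$\alpha$ is small. Here the strict inequalities have to be understood
uniformly, that is, each difference has a positive essential infimum.
If they are assumed only almost everywhere, the conclusion holds with
every $\tau'<\tau$ in place of $\tau$, but can fail for $\tau$ itself.
We prove all of these assertions in Section~\ref{sec:activity}.

The proof in~\cite{LR} follows the constrained solution $u_\alpha^0$.
It derives error estimates for $u_\alpha^0$ and $Su_\alpha^0$, removes
the state constraint, and represents $u_\alpha^0$ by a projection
formula. It then extracts weakly convergent subsequences of
$(Su_\alpha^0-y_d)/\alpha$ and uses~\eqref{eq:H2} to get uniform
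convergence. Error estimates of the kind needed in the first step go
back to Neubauer~\cite{Neu}, see also~\cite[Section~5.4]{EHN}. For
control constraints they were developed further by G.~and
D.~Wachsmuth~\cite{WW} and by von Daniels~\cite{vD}. These later
arguments can shorten the first step, but they do not replace the
others. We know of no other proof of the theorem.

We follow the \emph{unconstrained} Tikhonov solution instead. Its
distance from $\bar u$ is exactly $S^*z_\alpha$, where $z_\alpha$ is the
Tikhonov residual for the data $w$. This residual tends to zero in
norm. So the unconstrained solution is admissible for small $\alpha$,
and must be $u_\alpha^0$. None of the steps listed above is needed.

The ingredients are classical. That a source condition makes $\bar u$
the exact Tikhonov solution for the shifted data $y_d+\alpha w$ is known
as the range condition, see Burger and Osher~\cite{BO}
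and~\cite[Section~5]{BB}. The decay of the residual is textbook
material~\cite{EHN}. Obtaining uniform convergence from convergence in
the range of an adjoint is familiar from kernel regression, see
e.g.~\cite{SZ}. Our contribution is the observation that these facts
suffice for the constrained problem.

Section~\ref{sec:prelim} fixes the assumption on $S$ and recalls the
unconstrained method. Section~\ref{sec:error} recovers the error
estimates of~\cite{LR} from the shift of the data. The main theorem is
proved in Section~\ref{sec:activity}, which does not depend on
Section~\ref{sec:error}. Section~\ref{sec:lavrentiev} adds the
Lavrentiev term, and Section~\ref{sec:cases} contains examples.

\section{Preliminary results}
\label{sec:prelim}
Norms without a subscript are those of $U$ and $Y$. We measure the
distance of $u\in U$ from the bounds by the \emph{margin}
\[
  m(u)=\min\Bigl\{\essinf_D u,\ \essinf_D(b-u),\
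  \essinf_{D'}(\psi-Su)\Bigr\}.
\]
The admissible set of~\eqref{eq:P} is $\Uad=\{u: m(u)\ge0\}$, and the
uniform version of~\eqref{eq:strict} is $m(u)>\tau$.

For the main theorem we assume only that there is $K>0$ with
\begin{equation}
  \label{eq:A}\tag{A}
  \norm{S^*z}_{L^\infty(D)}\le K\norm{z},\qquad
  \norm{SS^*z}_{L^\infty(D')}\le K\norm{z}\qquad\text{for all }z\in Y.
\end{equation}
This follows from~\eqref{eq:H1} and~\eqref{eq:H2}, which imply that the
linear maps $S:U\to L^\infty(D')$ and $S^*:Y\to L^\infty(D)$ are
continuous. From~\eqref{eq:A} we read off
\begin{equation}
  \label{eq:margin}
  m(u-S^*z)\ge m(u)-K\norm{z}.
\end{equation}

For $\alpha>0$ and $y\in Y$ we put
\[
  T_\alpha y=(S^*S+\alpha I)^{-1}S^*y,\qquad
  \rho_\alpha(y)=\inf_{u\in U}
  \bigl(\norm{Su-y}^2+\alpha\norm{u}^2\bigr)^{1/2}.
\]
The following facts are standard.

\begin{lemma}
  \label{lem:tik}
  The infimum is attained at $T_\alpha y$ and nowhere else, and
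  \begin{equation}
    \label{eq:normal}
    \alpha T_\alpha y=S^*(y-ST_\alpha y).
  \end{equation}
  If $y\in\overline{\ran S}$, then $\rho_\alpha(y)\to0$ as
  $\alpha\to0$.
\end{lemma}
\begin{proof}
  Equation~\eqref{eq:normal} is the definition of $T_\alpha y$
  rearranged. It shows that passing from $T_\alpha y$ to $T_\alpha y+h$
  increases $\norm{Su-y}^2+\alpha\norm{u}^2$ by
  $\norm{Sh}^2+\alpha\norm{h}^2$. Finally,
  $\limsup_{\alpha\to0}\rho_\alpha(y)\le\norm{Su-y}$ for every $u\in U$.
\end{proof}

When $y_d$ in~\eqref{eq:Pal} is replaced by data $y^\delta$ with
$\norm{y^\delta-y_d}\le\delta$, we denote the solution by
$u_\alpha^{\lambda,\delta}$. The element $\bar u$ always refers to the
exact data.

\section{Error estimates for the constrained problem}
\label{sec:error}
In this section the constraints may be active. The rates below are
known, compare~\cite[Section~5.4]{EHN} and~\cite[Theorem~11]{vD}. We
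include the argument because it is short and uses the same shift of the
data as the main proof. As in~\cite{LR}, we take $\Uad$ to be closed,
which it is under~\eqref{eq:H1} or for $Y=L^2(D)$. The projection onto
this convex set is denoted by $P_{\Uad}$.

\begin{theorem}
  \label{thm:error}
  Let $\Uad$ be closed and let $\bar u=P_{\Uad}(S^*w)$
  solve~\eqref{eq:P}, where $w\in Y$. Then for $\alpha>0$ and
  $\delta\ge0$
  \[
    \norm{S(u_\alpha^{0,\delta}-\bar u)}^2
    +\alpha\norm{u_\alpha^{0,\delta}-\bar u}^2
    \le(\alpha\norm{w}+\delta)^2.
  \]
\end{theorem}
\begin{proof}
  The set $C=\{(Su,\sqrt\alpha\,u):u\in\Uad\}$ is closed and convex in
  $Y\times U$. By definition, the projection of $(y^\delta,0)$ onto $C$
  is the point given by $u=u_\alpha^{0,\delta}$. The projection of
  $(y_d+\alpha w,0)$ is the point given by $u=\bar u$, because
  \[
    \scp{S\bar u-y_d}{S(u-\bar u)}
    +\alpha\scp{\bar u-S^*w}{u-\bar u}\ge0
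    \qquad\text{for all }u\in\Uad.
  \]
  Indeed, the first term is nonnegative by optimality of $\bar u$, and
  the second by the source condition. The claim follows since the
  projection is nonexpansive.
\end{proof}

For exact data this gives
\begin{equation}
  \label{eq:rates}
  \norm{u_\alpha^0-\bar u}\le\sqrt\alpha\norm{w},\qquad
  \norm{Su_\alpha^0-y_d}\le\alpha\norm{w}+\norm{S\bar u-y_d}.
\end{equation}
These bounds imply~\cite[Theorem~3.1]{LR}, and the case $\delta>0$
implies~\cite[Theorem~4.2]{LR}.

\section{Inactivity of the constraints}
\label{sec:activity}
Since $S^*$ vanishes on $(\ran S)^\perp$, a source element $w$ can be
replaced by its projection onto $\overline{\ran S}$. Whenever we assume
$\bar u=S^*w$, we therefore take $w\in\overline{\ran S}$ without loss of
generality.

\begin{theorem}
  \label{thm:main}
  Assume~\eqref{eq:A}. Let $\bar u=S^*w$ solve~\eqref{eq:P} and let
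  $0<\tau<m(\bar u)$. Then there is $\alpha_0>0$ such that for
  $0<\alpha<\alpha_0$
  \[
    u_\alpha^0=T_\alpha y_d\qquad\text{and}\qquad m(u_\alpha^0)>\tau.
  \]
  In particular, $u_\alpha^0$ satisfies~\eqref{eq:strict}.
\end{theorem}
\begin{proof}
  Put $h=S^*(S\bar u-y_d)$. By~\eqref{eq:margin}, $\bar u-th$ is
  admissible for small $t>0$. The derivative of
  $\norm{S(\bar u-th)-y_d}^2$ at $t=0$ is $-2\norm{h}^2$, so optimality
  of $\bar u$ forces $h=0$. Together with $\bar u=S^*w$ this yields
  $(S^*S+\alpha I)\bar u=S^*(y_d+\alpha w)$, that is,
  \begin{equation}
    \label{eq:shift}
    \bar u=T_\alpha(y_d+\alpha w).
  \end{equation}
  By linearity and~\eqref{eq:normal},
  \begin{equation}
    \label{eq:identity}
    \bar u-T_\alpha y_d=\alpha T_\alpha w=S^*(w-ST_\alpha w).
  \end{equation}
  Lemma~\ref{lem:tik} gives
  $\norm{w-ST_\alpha w}\le\rho_\alpha(w)\to0$. Hence~\eqref{eq:margin}
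  shows that
  \[
    m(T_\alpha y_d)\ge m(\bar u)-K\rho_\alpha(w)>\tau
  \]
  for small $\alpha$. Thus $T_\alpha y_d$, the unique minimizer of the
  Tikhonov functional on all of $U$, is admissible. It is therefore the
  unique solution of $(P_\alpha^0)$.
\end{proof}

This proves the theorem of~\cite{LR} with the same $\tau$
when~\eqref{eq:strict} is understood uniformly. If $\bar u$
satisfies~\eqref{eq:strict} only almost everywhere, then
$m(\bar u)\ge\tau$, and Theorem~\ref{thm:main} applies with every
$\tau'\in(0,\tau)$.

In the latter case nothing more is true, even under all hypotheses
of~\cite{LR}. Let $D=D'=(0,1)^2$, let $Y$ consist of the constant
functions in $L^2(D)$, and let $Su=\scp{u}{\varphi}$ with
$\varphi(x)=1+x_1$. This operator is onto, has rank one and
satisfies~\eqref{eq:H1} and~\eqref{eq:H2}. Take $y_d=7/3$ and
$b=\psi=4$. Then $\bar u=\varphi=S^*1$ has $S\bar u=y_d$ and
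satisfies~\eqref{eq:strict} at every point with $\tau=1$. The function
$T_\alpha y_d=\frac{7}{7+3\alpha}\varphi$ is admissible and hence equals
$u_\alpha^0$. For every $\alpha>0$ it is smaller than $1$ on the strip
$x_1<3\alpha/7$.

Noise in the data amounts to a change of $w$ in~\eqref{eq:shift}.

\begin{theorem}
  \label{thm:noise}
  Under the assumptions of Theorem~\ref{thm:main}, let $\alpha>0$ and
  $\delta\ge0$ satisfy
  \begin{equation}
    \label{eq:small}
    K\bigl(\rho_\alpha(w)+\delta/\alpha\bigr)<m(\bar u)-\tau.
  \end{equation}
  Then $u_\alpha^{0,\delta}=T_\alpha y^\delta$,
  $m(u_\alpha^{0,\delta})>\tau$, and
  \begin{equation}
    \label{eq:noise}
    \norm{u_\alpha^{0,\delta}-\bar u}
    \le\sqrt\alpha\,\rho_\alpha(w)+\delta/\sqrt\alpha.
  \end{equation}
\end{theorem}
\begin{proof}
  Put $w'=w+(y_d-y^\delta)/\alpha$. Then
  $y_d+\alpha w=y^\delta+\alpha w'$, so~\eqref{eq:identity} holds with
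  $y^\delta,w'$ in place of $y_d,w$. Both $\norm{w'-ST_\alpha w'}$ and
  $\sqrt\alpha\norm{T_\alpha w'}$ are at most $\rho_\alpha(w')$, and
  $\rho_\alpha(w')\le\rho_\alpha(w)+\delta/\alpha$ by the triangle
  inequality in $Y\times U$. The first bound gives
  $m(T_\alpha y^\delta)>\tau$ and hence
  $u_\alpha^{0,\delta}=T_\alpha y^\delta$. The second
  gives~\eqref{eq:noise}.
\end{proof}

Condition~\eqref{eq:small} holds for small $\delta$ if $\alpha\to0$ and
$\delta/\alpha\to0$, which is the situation
of~\cite[Theorem~4.3]{LR}. It also holds for small $\delta>0$ if
$\alpha=c\delta$ with $c>K/(m(\bar u)-\tau)$. With this choice the
constraints are inactive and the error is $O(\sqrt\delta)$.

\section{The Lavrentiev term}
\label{sec:lavrentiev}
An unconstrained minimizer solves every problem for which it is
admissible. So the joint regularization needs no separate error
analysis.

\begin{theorem}
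  \label{thm:joint}
  Under the assumptions of Theorem~\ref{thm:noise}, let $\lambda\in\RR$
  satisfy $|\lambda|\,\norm{b}_{L^\infty(D)}\le\tau$. Then
  $u_\alpha^{\lambda,\delta}=T_\alpha y^\delta$. In particular, for
  exact data
  \[
    \norm{u_\alpha^\lambda-\bar u}\le\sqrt\alpha\,\rho_\alpha(w)
    =o(\sqrt\alpha)\qquad\text{as }\alpha\to0,
  \]
  uniformly in these $\lambda$.
\end{theorem}
\begin{proof}
  The function $v=T_\alpha y^\delta$ has $m(v)>\tau$. Hence
  $0\le v\le b$ on $D$ and $\lambda v+Sv\le\tau+(\psi-\tau)=\psi$ on
  $D'$, so $v$ is admissible. The estimate is~\eqref{eq:noise}.
\end{proof}

This contains the $O(\sqrt\alpha)$ estimate of~\cite[Theorem~5.3]{LR}.
If only the state constraint is known to be inactive, we obtain the
following explicit form of~\cite[Theorem~5.2]{LR}.

\begin{theorem}
  Let $S:U\to L^\infty(D')$ be bounded with norm $L$. Let
  $\bar u=P_{\Uad}(S^*w)$ solve~\eqref{eq:P} and satisfy
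  $S\bar u\le\psi-\tau$ on $D'$. If $\alpha>0$, $\lambda\ge0$ and
  $L\sqrt\alpha\norm{w}+\lambda\norm{b}_{L^\infty(D)}\le\tau$, then
  $u_\alpha^\lambda=u_\alpha^0$.
\end{theorem}
\begin{proof}
  By~\eqref{eq:rates} we have
  $\lambda u_\alpha^0+Su_\alpha^0\le\psi$ on $D'$. Thus $u_\alpha^0$,
  the unique minimizer on $\Uad$, lies in the admissible set
  of~\eqref{eq:Pal}. That set is contained in $\Uad$ because
  $\lambda\ge0$.
\end{proof}

\section{The assumption in special cases}
\label{sec:cases}
\subsection{Integral operators}
Let $Y=L^2(D)$ and $Su(x)=\int_Dk(x,x')u(x')\,dx'$ with
$k\in L^\infty(D\times D)$. By the Cauchy--Schwarz inequality, $S$ and
$S^*$ are bounded from $L^2(D)$ to $L^\infty(D)$, so~\eqref{eq:A} holds.
Neither continuity of $k$ nor injectivity of $S$ is required.

\subsection{The Poisson equation}
Let $N\in\{2,3\}$, $Y=L^2(D)$, and let $Su\in H_0^1(D)$ be the weak
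solution of $-\Delta y=u$. Then $S=S^*$, and Stampacchia's
estimate~\cite{Sta} $\norm{Su}_{L^\infty(D)}\le c\norm{u}$
gives~\eqref{eq:A}. In this example, however, $\bar u=S^*w$ belongs to
$H_0^1(D)$ and cannot stay above a positive constant.
Theorems~\ref{thm:main} and~\ref{thm:noise} become applicable if the
lower bound $0$ is replaced by a constant $a<0$. Their proofs remain the
same, with $\essinf_D(u-a)$ as the first entry of the margin.

\subsection{An adjoint that is not completely continuous}
It is remarked after~\cite[Theorem~4.1]{LR} that the hypothesis on
$S^*$ admits no weakening. The following example shows
that~\eqref{eq:A} is in fact strictly weaker. Let $E_0=D$, and let
$E_1,E_2,\dots$ be disjoint subsets of $D$ of positive measure. Let $Y$
be the space of functions $\sum_{n\ge0}z_n\chi_{E_n}$ with
$(z_n)\in\ell^2$, normed so that the $\chi_{E_n}$ are orthonormal, and put
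\[
  Su=\sum_{n\ge0}\Bigl(\int_{E_n}u\Bigr)\chi_{E_n}.
\]
Then $S^*$ is the inclusion of $Y$ into $L^2(D)$. The operator $S$ has
dense range since $S^*$ is injective, and it is compact since
$\sum_n|E_n|<\infty$. The bound
$\norm{z}_{L^\infty(D)}\le\sqrt2\norm{z}_Y$ gives~\eqref{eq:H1}
and~\eqref{eq:A}. But~\eqref{eq:H2} fails, because
$\chi_{E_n}\rightharpoonup0$ in $Y$ while
$\norm{S^*\chi_{E_n}}_{L^\infty(D)}=1$. Theorem~\ref{thm:main} applies,
for instance, to $\bar u=1=S^*\chi_{E_0}$ with $y_d=S\bar u$ and large
constants $b$ and $\psi$.

\section*{Conclusion}
If a solution has a positive margin and lies in the range of $S^*$, and
if~\eqref{eq:A} holds, then the constrained and the unconstrained
Tikhonov solutions coincide for small $\alpha$. The reason is the
identity~\eqref{eq:identity}, which writes the unconstrained error as
$S^*$ applied to a vanishing residual. The theorem of Lorenz and R\"osch
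follows at once, as do its versions for noisy data and for a small
Lavrentiev parameter.

\end{document}
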